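# Plane Solution Sets of Well-Posed Convex Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which compact sets are the solution sets of unconstrained convex set optimization problems, with compact values in a finite-dimensional space, that are well-posed at every minimizer. Among plane regions that are locally subgraphs of continuous functions, they are exactly the connected ones whose boundary can be lit, near each of its points, by a parallel beam from infinity. More generally, every Jordan domain with a continuous field of exterior rays is the solution set of a convex problem with values in $R^2$ that is well-posed in the pointwise, generalized and extended senses. We construct such a domain whose boundary carries all but an arbitrarily small fraction of its area. This is impossible with finitely many convex objectives. As a consequence, any prescribed forcing function can fail at all but an arbitrarily small fraction of the minimizers.

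**Keywords:** Well-posedness; Set optimization; Solution set; Forcing function; Nikodym set.

## 1 Introduction

In set optimization, as introduced by Kuroiwa [1], the values of a set-valued objective are compared as whole sets. Zhang, Li and Teo [2] defined three kinds of well-posedness for such problems and described them through the scalarizing function of [3] and through forcing functions. Gutiérrez et al. [4] continued the pointwise theory, and Crespi, Kuroiwa and Rocca [5] derived global well-posedness from generalized convexity.

Remark 2.1 of [2] records that the two global notions force the solution sets to be compact. It is natural to ask what else is forced when the problem is convex. A convex scalar problem that is well-posed at each minimizer has only one minimizer. *Which compact sets are the solution sets of convex set optimization problems that are well-posed at each minimizer?*

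The closest earlier work concerns vector optimization. Connectedness and contractibility of efficient sets are classical (see [6]). Hamada et al. [7] showed that the Pareto set of a smooth strongly convex problem is the image of a simplex, and is diffeomorphic to one under a rank condition. Gebken, Peitz and Dellnitz [8] studied boundaries of Pareto critical sets, and Gebken and Peitz [9] fitted objectives to prescribed Pareto critical points. In parametric programming, Baes, Diehl and Necoara [10] showed that convexity puts essentially no restriction on a continuous solution map. We know of no earlier geometric criterion for a given nonconvex region to be exactly the solution set of a convex problem.

In this paper, we give such a criterion for plane regions with continuous boundary, a class that contains all simple polygons and compact Lipschitz regions. Throughout, the problems are unconstrained and have compact values in a finite-dimensional space. The criterion is a visibility condition, close to the weak external visibility of polygons [11], and it distinguishes between homeomorphic regions. Its sufficiency follows from a construction that works for every Jordan domain with a continuous field of exterior rays. This construction also produces solution sets whose boundaries have positive measure, which finitely many convex objectives cannot produce under the same well-posedness assumption. We do not characterize arbitrary plane compacta or solution sets in higher dimensions.

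Section 2 contains the definitions and the necessary conditions. In Section 3, we construct well-posed problems from exterior rays. In Section 4, we prove the characterization. In Section 5, we treat boundaries of positive measure and forcing functions.

## 2 Preliminaries and Solution Sets of $(X,I)$

Let $X=R^n$, let $C\subset R^m$ be a closed convex pointed cone, and let $k_0\in\operatorname{int}C$. Lebesgue measure is denoted by $\mu$. We write $A\le_C B$ if $B\subset A+C$. Consider
$$(X,I):\quad \text{minimize } I(x),\quad x\in X,$$
where each $I(x)\subset R^m$ is nonempty and compact. All problems below are *convex*, that is,
$$\lambda I(x)+(1-\lambda)I(y)\subset I(\lambda x+(1-\lambda)y)+C\qquad(0\le\lambda\le1).$$
A point $v$ belongs to $\operatorname{argmin}(X,I)$ if $I(x)\le_C I(v)$ implies $I(v)\le_C I(x)$. It belongs to $\operatorname{argwmin}(X,I)$ if no $x$ satisfies $I(v)\subset I(x)+\operatorname{int}C$.

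For $\theta$ in the dual cone $C^*$, put $\sigma_\theta(x)=\min_{y\in I(x)}\langle\theta,y\rangle$, and let $\Theta=\{\theta\in C^*:\langle\theta,k_0\rangle=1\}$. The functions $\sigma_\theta$, $\theta\in\Theta$, are convex and pointwise bounded, hence equi-Lipschitz on bounded sets [12, Theorem 10.6]. Since $I(x)+C$ is closed and convex, the generalized Gerstewitz function of [2, 3] is
$$G(x,v):=\min\{r:I(x)\le_C I(v)+rk_0\}=\max_{\theta\in\Theta}\,[\sigma_\theta(x)-\sigma_\theta(v)].\tag{1}$$
It is continuous, and it is convex in $x$. Moreover, $I(x)\le_C I(v)$ iff $G(x,v)\le0$, and $I(v)\subset I(x)+\operatorname{int}C$ iff $G(x,v)<0$. The three notions of [2] can therefore be stated as follows.

**Definition 2.1** *The problem $(X,I)$ is*

(i) *$k_0$-well-posed at a minimizer $v$ if $\limsup G(x_j,v)\le0$ implies $x_j\to v$;*

(ii) *generalized $k_0$-well-posed if $\{x_j\}$ has a cluster point in $\operatorname{argmin}(X,I)$ whenever $\limsup G(x_j,z_j)\le0$ for some minimizers $z_j$;*

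(iii) *extended $k_0$-well-posed if $\{x_j\}$ has a cluster point in $\operatorname{argwmin}(X,I)$ whenever $\liminf_j\inf_xG(x,x_j)\ge0$.*

**Definition 2.2** *A nonempty compact set $W\subset R^n$ is* realizable *if $W=\operatorname{argmin}(X,I)$ for a convex problem that is $k_0$-well-posed at every minimizer.*

*Such a problem is a* full realization *of $W$ if, in addition, $C=R^2_+$, $k_0=(1,1)$, the values of $I$ are convex, $\operatorname{argwmin}(X,I)=W$, and the problem is both generalized and extended $k_0$-well-posed.*

**Example 2.1** Consider the simple polygons
$$W_1=[-2,2]^2\setminus\big((-1,1)\times(-1,2]\big),$$
$$W_2=[-2,2]^2\setminus\big((-1,1)^2\cup((-0.1,0.1)\times[1,2])\big).$$
We shall see in Remark 4.1 that $W_1$ has a full realization and that $W_2$ is not realizable.

Let $S$ be the set of minimizers at which $(X,I)$ is $k_0$-well-posed. Then
$$S=\{v:G(x,v)>0\text{ for all }x\ne v\}.\tag{2}$$
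One inclusion follows by taking constant sequences. For the other, a finite convex function on $R^n$ with a unique minimizer is coercive, and its sublevel sets shrink to that minimizer.

Let $A(v)$ be the set of unit vectors $u$ such that $G(v,v+tu)\le0$ for all $t>0$. The mapping $A$ has a closed graph.

**Lemma 2.1** (i) *If $u\in A(v)$, then $v+tu\notin S$ for all $t>0$.*

(ii) *$A(v)\ne\emptyset$ if and only if $v\notin\operatorname{int}S$.*

(iii) *If $v\in\operatorname{int}S$, there is $\kappa>0$ with $G(x,v)\ge\kappa|x-v|$ for all $x$.*

(iv) *Every realizable set is connected.*

**Proof.** Assertion (i) follows from (2), and it gives one implication in (ii). If $x\notin S$, there is $y\ne x$ with $\sigma_\theta(y)\le\sigma_\theta(x)$ for all $\theta$. By convexity, $(x-y)/|x-y|\in A(x)$. Taking limits proves the other implication.

(iii) Otherwise there are $x_j\neq v$ with $G(x_j,v)\le|x_j-v|/j$ and $(x_j-v)/|x_j-v|\to u$. Every subgradient $\xi$ of every $\sigma_\theta$ at $v$ then satisfies $\langle\xi,u\rangle\le0$. Hence $-u\in A(v)$, contrary to (ii).

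(iv) We use the usual scalarization argument. Let $W=\operatorname{argmin}(X,I)=S$, take $\{\theta_j\}$ dense in $\Theta$, and put $b=\sum_j2^{-j}\exp\sigma_{\theta_j}$. For $x\in X$ and $\lambda>0$, let $M(x,\lambda)$ be the set of minimizers of $G(\cdot,x)+\lambda b$.

For a fixed $v\in W$ we have $G(\cdot,x)\ge G(\cdot,v)-G(x,v)$, so these convex functions are coercive, locally uniformly in $(x,\lambda)$. Thus $M$ is upper semicontinuous with nonempty compact convex values, and its range is connected. The range lies in $W$, because $G(\cdot,x)$ is monotone and $b$ is strictly monotone for the set relation. It is dense in $W$, because $G(y,v)\le\lambda b(v)$ for $v\in W$ and $y\in M(v,\lambda)$. □

## 3 Exterior Rays and Construction of $(X,I)$

A *Jordan domain* is the compact plane region $W$ bounded by a Jordan curve $\Gamma$.

**Definition 3.1** *A* ray field *of $W$ is a continuous field $u$ of unit vectors on $\Gamma$ such that each open ray $R_p=\{p+tu(p):t>0\}$ misses $W$.*

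*A nonempty open subarc $\Lambda\subset\Gamma$ is* singular *for $u$ if, for every $p\in\Lambda$, the set $\Lambda\setminus\{p\}$ lies in one of the open half-planes bounded by the line through $p$ with direction $u(p)$.*

**Lemma 3.1** *Let $u$ be a ray field of a Jordan domain $W$.*

(i) *The rays $R_p$ cover $R^2\setminus W$.*

(ii) *If two nonparallel rays $R_p,R_q$ meet at $z$, then the sector $\{z+su(p)+tu(q):s,t\ge0\}$ misses $W$.*

(iii) *$W$ has a ray field without singular arcs.*

**Proof.** (i) Suppose that $z\notin W$ lies on no ray, and take $w\in\operatorname{int}W$. The loops $p\mapsto p+tu(p)$, $t\ge0$, avoid $z$ and $w$. Their winding numbers about these two points differ for $t=0$ and agree for large $t$, which is impossible.

(ii) The boundary of the sector misses the connected set $W$, and $p\in W$ lies outside the sector.

(iii) Let $O$ be the union of the singular arcs. For $p$ in a singular arc $\Lambda$, rotate $u(p)$ slightly into the open half-plane that does not contain $\Lambda\setminus\{p\}$. The sense of rotation is independent of $\Lambda$ and locally constant on $O$. The rotated open ray misses $\Lambda$. It also misses the compact set $\Gamma\setminus\Lambda$ if the angle is small, locally uniformly in $p$. Being unbounded, it then misses $W$.

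By a partition of unity, choose a continuous angle that is sufficiently small and positive on $O$, and zero off $O$. This gives a new ray field. A singular arc of the new field must meet $O$, since otherwise it would be singular for $u$. Every point of some subarc would then have two distinct supporting lines for that subarc. This is impossible, since a plane convex set has only countably many corners. □

The next theorem is the main step. It gives, for each point of $W$, a convex function that is minimized only there and is compatible with all the rays.

**Theorem 3.1** *Let $u$ be a ray field without singular arcs of a Jordan domain $W$, and let $v\in W$. There is a Lipschitz convex function $h_v:R^2\to[0,\infty)$ that vanishes exactly at $v$ and is nondecreasing along every closed ray $\overline{R_p}$.*

**Proof.** Let $\mathcal H$ be the family of nonnegative Lipschitz convex functions that vanish at $v$ and are nondecreasing along all $\overline{R_p}$. It contains $\rho=d(\cdot,\operatorname{conv}W)$. Let $K$ be the common zero set of $\mathcal H$.

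Countably many members of $\mathcal H$ already have common zero set $K$. Adding them to $\rho$ with small positive weights, we obtain $h\in\mathcal H$ with $h\ge\rho$ and $h^{-1}(0)=K$. Thus $K$ is compact and convex, and it suffices to prove that $K=\{v\}$.

Suppose not. Let $E$ be the set of extreme points of $K$, which is closed since we are in the plane.

*Step 1. Every $z\in E\setminus\{v\}$ lies on $\Gamma$, and $u(z)$ belongs to the closed tangent cone of $K$ at $z$.*

First let $z\ne v$ be exposed by a unit vector $\nu$. Let $B$ be the union of the rays $\overline{R_p}$ with $\langle\nu,u(p)\rangle\le0$. This set is closed.

Assume that $z\notin B$. For small $\beta>0$, the function $g(x)=\langle\nu,x-z\rangle+\beta$ is negative on $(K\cap B)\cup\{v\}$. On the closed set $B\cap\{g\ge0\}$ we have $h>0$ and $h\ge\rho$, so $g/h$ is bounded there. Hence $\varepsilon g\le h$ on $B$ for some $\varepsilon>0$.

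The function $\max\{h,\varepsilon g\}$ equals $h$ on the rays forming $B$. Along every other ray, both $h$ and $g$ are nondecreasing. So this function belongs to $\mathcal H$. It is positive at $z\in K$, a contradiction.

Thus $z\in\overline{R_p}$ for some $p$ with $\langle\nu,u(p)\rangle\le0$. Since $h(p)\le h(z)=0$, we have $p\in K$, and since $\nu$ exposes $z$, we get $p=z$. Therefore $z\in\Gamma$ and $\langle\nu,u(z)\rangle\le0$ for all exposing normals. By taking limits, the same holds for all outer normals at $z$.

A nonexposed extreme point of a plane convex set has only one outer unit normal, and it is a limit of exposed points by Straszewicz's theorem [12, Theorem 18.6]. The continuity of $u$ completes Step 1.

In particular $E\subset W$, so *no open ray $R_p$ contains a point of $E$*. This excludes the case where $K$ is a segment, so $K$ has interior. We call the maximal segments of $\partial K$ its edges.

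*Step 2. If $p\in E\setminus\{v\}$, then $R_p$ misses $K$.*

Suppose that $\overline{R_p}\cap K=[p,p^*]$ with $p^*\ne p$. Since $p^*\notin E$, this chord crosses the interior of $K$ and ends inside an edge $[q,q']$. Also $v\notin[p,p^*]$. After a reflection if necessary, $p,q,p^*,q'$ are in counterclockwise order and the arc from $p$ to $q$ avoids $v$.

Call an extreme point $r$ of this arc *positive* if
$$\det(u(r),q'-r)>0.$$
By Step 1, $u(r)$ then lies in the angle between the forward tangent at $r$ and $q'-r$. The point $p$ is positive and $q$ is not. Let $r$ be the first extreme point of the arc that is not positive.

Suppose that an edge $[r^-,r]$ ends at $r$. Since $r^-$ is positive, $u(r^-)$ lies between $r-r^-$ and $q'-r^-$. Since $r$ is not positive, Step 1 shows that $u(r)$ lies between $q'-r$ and $r^--r$. Both directions lie strictly inside these angles, because the rays miss $E$. Hence the two rays cross inside the triangle $r^-rq'$, and the sector beyond their crossing contains $q'\in W$. This contradicts Lemma 3.1 (ii).

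If no edge ends at $r$, then $r$ is a limit of earlier extreme points, all of them positive. Hence $u(r)$ lies in the closed angle between the incoming tangent direction at $r$ and $q'-r$. This angle is smaller than $\pi$, since otherwise $[q',r]$ would be an edge ending at $r$. As $r$ is not positive, $u(r)$ must point at $q'$, again a contradiction.

*Step 3. There is a singular arc.*

By Steps 1 and 2, $u(p)$ is a one-sided tangent of $K$ at each $p\in E\setminus\{v\}$. Fix such a point $p$, and orient $\partial K$ so that $u(p)$ is the forward tangent.

At points shortly after $p$, the backward tangent is close to $-u(p)$. By continuity of $u$, the vector $u(r)$ is therefore the forward tangent at every extreme point $r$ shortly after $p$. By Step 2, no edge starts at $p$ or at any such $r$. Hence an open arc of $\partial K$ following $p$ lies in $E\setminus\{v\}$. It is a singular subarc of $\Gamma$, contrary to the hypothesis. □

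We now turn such functions into a set-valued objective.

**Definition 3.2** *A compact set $W\subset R^n$ is* admissible *if it is a continuous image of $[0,1]$ and there is a map $\pi:R^n\to W$, not necessarily continuous, with the following property. For each $v\in W$, some Lipschitz convex function $h_v\ge0$ vanishes exactly at $v$ and satisfies $h_v\circ\pi\le h_v$.*

**Proposition 3.1** *Every admissible set has a full realization.*

**Proof.** Let $\mathcal F$ be the family of convex $1$-Lipschitz functions $h\ge0$ that vanish somewhere on $W$ and satisfy $h\circ\pi\le h$. It contains $\rho=d(\cdot,\operatorname{conv}W)$, and each member is at most $\rho+\operatorname{diam}W$. Take a sequence $\{h^j\}_{j\geq1}$ dense in $\mathcal F$ for locally uniform convergence, and put
$$g_v=\sum_j2^{-j}\big(h^j-h^j(v)\big)^+\qquad(v\in W).$$
Then $g_v\in\mathcal F$, $g_v(v)=0$ and $|g_v-g_{v'}|\le|v-v'|$. We claim that
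$$g_v(x)>0\quad(x\ne v),\qquad g_v(\pi x)<g_v(x)\quad(x\notin W).\tag{3}$$

The first inequality follows by approximating a multiple of $h_v$. It also gives the second when $\pi x=v$. If $p=\pi x\ne v$, the function
$$\Big(h_p+\frac{h_p(v)}{h_v(p)}\,h_v-h_p(v)\Big)^+$$
vanishes at $p$ and $v$, is positive at $x$, and has a positive multiple in $\mathcal F$. So $h^j(x)>\max\{h^j(p),h^j(v)\}$ for some $j$. This proves (3).

Let $w:[0,1]\to W$ be continuous and onto. For each $k\ge1$, choose a finite smooth partition of unity $\{\varphi_{ki}\}_i$ on $[0,1]$ and points $v_{ki}\in W$ with $|w(s)-v_{ki}|\le1/k$ on the support of $\varphi_{ki}$. Set
$$f_{ki}=(g_{v_{ki}}-1/k)^+\in\mathcal F,\qquad H_k(x,s)=\sum_i\varphi_{ki}(s)f_{ki}(x).$$
Then
$$H_k(w(s),s)=0,\qquad|H_k(x,s)-g_{w(s)}(x)|\le2/k.\tag{4}$$
Take any $\varepsilon_k\in(0,2^{-k}]$ so small that $\varepsilon_k|\partial_s^lH_k|\le2^{-k}(1+\rho)$ for $l=0,1,2$, and define
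$$\tau(x,s)=(1+\rho(x))(1+s-s^2)+\sum_k\varepsilon_kH_k(x,s).\tag{5}$$
This function is convex in $x$, and it is $C^2$ and concave in $s$. Put
$$I(x)=\operatorname{conv}\big\{\big(\tau+(1-s)\partial_s\tau,\ \tau-s\,\partial_s\tau\big)(x,s):0\le s\le1\big\}\subset R^2.$$
The scalar product of the displayed point with $(t,1-t)$ is $\tau(x,s)+(t-s)\partial_s\tau(x,s)$. This is at least $\tau(x,t)$, with equality at $s=t$. Hence $\sigma_{(t,1-t)}=\tau(\cdot,t)$. So the problem is convex for $C=R^2_+$, and with $k_0=(1,1)$,
$$G(x,v)=\max_{0\le s\le1}[\tau(x,s)-\tau(v,s)].\tag{6}$$

If $v=w(s)$ and $x\ne v$, then (3) and (4) give $\tau(x,s)>\tau(v,s)$. Thus $W\subset S$. If $x\notin W$, then for each $s$ we have $H_k(\pi x,s)\le H_k(x,s)$ for all $k$, strictly for large $k$. Thus $G(\pi x,x)<0$. Consequently
$$S=\operatorname{argmin}(X,I)=\operatorname{argwmin}(X,I)=W.$$

Finally, $\tau\ge\rho$ and $\tau$ is bounded on $W\times[0,1]$. By (6), the sequences in Definition 2.1 (ii) and (iii) are bounded. A cluster point $x^*$ satisfies $G(x^*,z)\le0$ for some $z\in W$ in case (ii), and $G(x,x^*)\ge0$ for all $x$ in case (iii). In both cases $x^*\in W$. □

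**Theorem 3.2** *Every Jordan domain with a ray field is admissible, and hence has a full realization.*

**Proof.** A Jordan domain is homeomorphic to a closed disc, so it is a continuous image of $[0,1]$. Take a ray field without singular arcs. Let $\pi$ be the identity on $W$. For $x\notin W$, use Lemma 3.1 (i) to choose $\pi x=p$ with $x\in R_p$. Theorem 3.1 supplies the functions $h_v$. □

## 4 Characterizations of Plane Solution Sets

A nonempty compact set $W\subset R^2$ is a *region with continuous boundary* if each $p\in\partial W$ is the origin of Cartesian coordinates in which
$$W\cap Q=\{\xi\in Q:\xi_2\le f(\xi_1)\},\qquad Q=(-a,a)\times(-b,b),\tag{7}$$
for some continuous $f:(-a,a)\to(-b,b)$.

**Theorem 4.1** *For a region $W\subset R^2$ with continuous boundary, the following are equivalent:*

(i) *$W$ is realizable;*

(ii) *$W$ is connected, and for every $p\in\partial W$ there are a neighborhood $V$ of $p$ and a unit vector $u$ such that*
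$$q+tu\notin W\quad\text{for all }q\in V\cap\partial W\text{ and }t>0;$$

(iii) *$W$ has a full realization.*

**Proof.** Clearly (iii) implies (i). Under either (i) or (ii), the set $W$ is connected and each boundary point is the origin of an open ray missing $W$. In case (i) this is Lemma 2.1. By (7), the complement of $W$ then has no bounded component. Since $W$ is a compact connected plane surface with boundary, it is a Jordan domain.

Fix a chart (7) at $p$, and measure directions by their angles from the upward vertical. For $q\in Q\cap\partial W$, let $F(q)$ be the set of angles of the open rays from $q$ that miss $W$. The other directions form the radial projection of the connected set $W\setminus\{q\}$, and they include the downward vertical. Hence $F(q)$ is an interval in $(-\pi,\pi)$. We also have the following two facts.

(a) If $\alpha\in F(q)$ and $\beta$ lies between $0$ and $\alpha$, endpoints included, then the open ray from $q$ with angle $\beta$ misses $W\cap Q$. Indeed, the ray with angle $\alpha$ stays above the graph of $f$, and so does any ray turned from it towards the upward vertical.

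(b) If a ray from $p$ misses the compact set $W\setminus Q$, then so do all rays with nearby origins and angles.

(i) ⇒ (ii). If $0\in F(p)$, the upward vertical works by (a) and (b). Otherwise we may assume that $F(p)\subset(0,\pi)$. By Lemma 2.1, the angles of $A(q)$ form a nonempty compact subset of $F(q)$. Let $\alpha>0$ be the least angle of $A(p)$, and take $\beta\in(0,\alpha)$ sufficiently close to $\alpha$. Since $A$ has a closed graph, all angles of $A(q)$ exceed $\beta$ when $q$ is near $p$. Now (a) and (b) give $\beta\in F(q)$ for all boundary points $q$ near $p$.

(ii) ⇒ (iii). By compactness, divide $\partial W$ into finitely many consecutive closed arcs, each having a neighborhood on which one constant direction works. On a small arc about a division point, contained in one chart, both adjacent directions work. Interpolate their angles there. Since each $F(q)$ is an interval, this gives a ray field, and Theorem 3.2 applies. □

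**Corollary 4.1** *A compact plane region $W$ with $C^1$ boundary is realizable if and only if it is connected and each boundary point is the origin of an open ray missing $W$.*

**Proof.** Necessity follows from Lemma 2.1. Conversely, use a chart at $p$ with $f'(0)=0$. An angle in $F(p)$ has absolute value at most $\pi/2$, so (a) and (b) give $\beta\in F(p)$ with $|\beta|<\pi/2$. Shrink $Q$ until $|f'|$ is so small that all open rays with angle $\beta$ from the graph miss $W\cap Q$. Then (b) gives condition (ii) of Theorem 4.1. □

**Remark 4.1** In Example 2.1, the directions $(1,10)$ and $(-1,10)$ serve the left and right walls of the notch of $W_1$, endpoints included. The direction $(0,1)$ serves its floor. Outer normals, or diagonals at the four outer corners, serve the rest. On the other hand, every open ray from the point $(1,0)\in\partial W_2$ meets $W_2$.

## 5 Boundaries of Solution Sets and Forcing Functions

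The regions of Section 4 have boundaries of measure zero. The following proposition shows that the same holds for every compact set realized by finitely many convex objectives, that is, by a single-valued $I$ with $C=R^m_+$.

**Proposition 5.1** *If $(X,I)$ is convex and each $I(x)+C$ is a polyhedron, then $\mu(S\setminus\operatorname{int}S)=0$.*

**Proof.** The set $N=S\setminus\operatorname{int}S$ is Borel, since by (2) the complement of $S$ is the projection of a $\sigma$-compact set. Suppose that $\mu(N)>0$. The cone $C$ is polyhedral, being the recession cone of $I(x)+C$.

Any linearly independent rational vectors $\theta^1,\dots,\theta^m\in C^*$ define a map $y(\cdot)$ by $\langle\theta^l,y(x)\rangle=\sigma_{\theta^l}(x)$. There are countably many such maps, and their components are differences of convex functions. Every vertex of $I(v)+C$ is the value at $v$ of one of them, because its normal cone has interior.

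After replacing $N$ by a Borel subset of positive measure, there are thus fixed maps $y_1,\dots,y_r$ of this kind such that $y_1(v),\dots,y_r(v)$ are exactly the vertices of $I(v)+C$ for $v\in N$. The cones
$$\Theta_i(v)=\{\theta\in C^*:\langle\theta,y_i(v)\rangle\le\langle\theta,y_l(v)\rangle\text{ for all }l\}$$
have interior and cover $C^*$.

Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. After removing a null set from $N$, we therefore have $\nabla\sigma_\theta(v)=Dy_i(v)^T\theta$ for all rational $\theta\in\Theta_i(v)$. By convexity and density, a unit vector $u$ belongs to $A(v)$ if and only if
$$\langle\theta,Dy_i(v)u\rangle\ge0\quad\text{for all }i\text{ and all }\theta\in\Theta_i(v).$$
This is a semialgebraic condition on $u$ and $P(v)=(y_i(v),Dy_i(v))_{i\le r}$. It is solvable for $v\in N$ by Lemma 2.1 (ii).

We use two standard results. A semialgebraic set-valued map has a selection that is $C^1$ on each of finitely many manifolds partitioning its domain [13, Chapters 6 and 7]. The gradient of a finite convex function is differentiable almost everywhere, relative to its domain [14, Theorem 13.51]. Hence the selection is Lipschitz on each of countably many Borel sets covering its domain, and the same holds for $P$ outside a null set. We obtain a compact $N'\subset N$ with $\mu(N')>0$ and an $L$-Lipschitz selection $u(v)\in A(v)$ on $N'$.

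For $0<t<1/L$, the image of $N'$ under $v\mapsto v+tu(v)$ has measure at least $(1-tL)^n\mu(N')$. By Lemma 2.1 (i), it lies in $\{x:0<d(x,N')\le t\}$. The measure of the latter set tends to $0$ with $t$, a contradiction. □

We now show that this fails for general convex values. We construct a Jordan curve of positive area, as Osgood [15] did, whose points are also linearly accessible, as in Nikodym's set [16]. The idea of cutting thin spikes whose prolongations cover a much larger area comes from Kakeya-type constructions (see [17]). Here the rays must in addition vary continuously and avoid the whole domain.

Call $(W,u)$ *regular* if $W$ is a Jordan domain with $C^1$ boundary and $u$ is a nowhere tangent ray field. Every continuous unit field uniformly close to $u$ then gives a regular pair. This follows from transversality near the origins of the rays and from compactness elsewhere.

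Put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. A *$(\delta,L)$-cell* of a regular pair is a set
$$T=\{a+re(\vartheta):\vartheta\in J,\ r_0(\vartheta)\le r\le r_1(\vartheta)\}\subset W$$
with the following properties:

- $J$ is a compact interval of length in $(0,\pi)$, $r_0$ is $C^1$, and $r_1$ is continuous.
- $0<r_0<\delta r_1/2$ and $r_1\le L$.
- $T\cap\partial W$ is the arc $r=r_0$, called the *window* of $T$, and $u=-e(\vartheta)$ on it.

**Lemma 5.1** *Let $\mathcal T$ be a finite disjoint family of $(\delta,L)$-cells of a regular pair $(W,u)$. Let $0<\delta,\delta'<1/2$ and $\eta>0$. There are a regular pair $(W',u')$ with $W'\subset W$, a homeomorphism $\psi(p)=p-\lambda(p)u(p)$ of $\partial W$ onto $\partial W'$, and a finite disjoint family $\mathcal T'$ of $(\delta',(1-\delta/3)L)$-cells of $(W',u')$ such that:*

(i) *$0\le\lambda\le\delta L$, $\lambda=0$ off the windows, and $\psi$ maps the window of each $T\in\mathcal T$ into $T$;*

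(ii) *$|u'\circ\psi-u|\le\eta$, and the preimage under $\psi$ of each new window has diameter at most $\eta$;*

(iii) *each new cell lies in an old cell, and $\mu(\bigcup\mathcal T')\ge(1-2\delta^2)\mu(\bigcup\mathcal T)$.*

**Proof.** We work in each $T\in\mathcal T$, with polar coordinates about $a$.

Choose a compact interval $J'\subset\operatorname{int}J$ such that the part of $T$ over $J\setminus J'$ has area at most $\delta^2\mu(T)/2$. Choose a $C^1$ function $r_*$ with $r_0\le r_*\le\delta r_1$ that equals $r_0$ near the ends of $J$ and is at least $\delta r_1/2$ on $J'$. Remove $\{r_0\le r<r_*\}$ from $W$. The removed area is
$$\tfrac12\int_J(r_*^2-r_0^2)\le\delta^2\mu(T).$$
This defines $W'$ and the radial map $\psi$, and (i) holds. The pair $(W',u\circ\psi^{-1})$ is regular, since its rays are the old ones prolonged backwards through the removed sets.

We next choose small numbers $\alpha,\ell,\kappa>0$, in this order. Cover all but an arbitrarily small part of $J'$ by disjoint closed intervals $J_i\subset J'$ of length $\ell$, with midpoints $\vartheta_i$. Put
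$$\Sigma_i=\{\vartheta\in J_i,\ r\le\min_{J_i}r_1\},\qquad Q_i=\Sigma_i\cap\{r\ge r_*\},$$
$$a_i=a+(r_*(\vartheta_i)-\kappa)e(\vartheta_i),\qquad T_i=Q_i\cap\{a_i+te(\vartheta):t\ge0,\ |\vartheta-\vartheta_i|\le\alpha\}.$$

The sector $\Sigma_i$ is convex and contains $a_i$ in its interior. For small $\alpha$ and $\ell$, the function $r-r_*(\vartheta)$ increases at rate at least $1/2$ along each of the indicated rays from $a_i$, as long as the ray stays in $\Sigma_i$. The distance at which the ray leaves $\Sigma_i$ is continuous in its direction, and stays bounded away from $0$ as $\kappa\to0$. So for small $\kappa$, each ray crosses $r=r_*$ exactly once in $\Sigma_i$, transversally and within distance $2\kappa$.

Moreover, $T_i$ lies within distance $(1-\delta/2)L+O(\ell)+\kappa$ of $a_i$. Hence $T_i$ has the form required of a $(\delta',(1-\delta/3)L)$-cell with center $a_i$.

On the window of $T_i$, let $u'$ point at $a_i$. This rotates $u\circ\psi^{-1}$ by an angle of at most $\alpha+\ell$. Extend the angle continuously to $\partial W'$ with the same bound. For small $\alpha$ and $\ell$, the pair $(W',u')$ is regular and (ii) holds.

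Finally, $Q_i\setminus T_i$ lies in a rectangle of width $O(\ell)$ and length $O(\ell/\alpha)$. These sets have total area $O(\ell/\alpha)$. The $Q_i$ exhaust the part of $T\cap W'$ over $J'$ up to an arbitrarily small area. This gives (iii). □

**Theorem 5.1** *For every $\varepsilon\in(0,1)$ there is a Jordan domain $W$ with a ray field such that $\mu(\partial W)\ge(1-\varepsilon)\mu(W)$.*

**Proof.** Put $\delta_j=1/(j+N)$ for $j\geq0$, with $N>2$ so large that $\prod_j(1-2\delta_j^2)\ge1-\varepsilon/2$.

Let $T_0$ be an isosceles triangle from which a tiny tip at the apex $a$ has been cut off parallel to the base. Choose a convex $C^1$ domain $W_0\supset T_0$ whose boundary meets $T_0$ exactly in the cut, with $\mu(T_0)\ge(1-\varepsilon/2)\mu(W_0)$. Let $u_0$ be a continuous, transversal, outward unit field that points at $a$ on the cut. Then $(W_0,u_0)$ is regular, and $T_0$ is a $(\delta_0,L_0)$-cell for some $L_0$.

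Starting from $\mathcal T_0=\{T_0\}$, apply Lemma 5.1 repeatedly, with tolerances $\eta_j$ specified below. We obtain $W_j,u_j,\mathcal T_j,\psi_j$, and
$$L_{j+1}=(1-\delta_j/3)L_j\to0.$$
On $\partial W_0$ define $\gamma_0=\mathrm{id}$, $\gamma_{j+1}=\psi_j\circ\gamma_j$ and $\omega_j=u_j\circ\gamma_j$. Then
$$\gamma_{j+1}=\gamma_j-\lambda_j\omega_j,\qquad\lambda_j\ge0,\qquad\sum_{i\ge j}\lambda_i\le3L_j.\tag{8}$$
Let $D=\operatorname{diam}W_0$ and
$$d_j=\inf\{d(p+tu_j(p),W_j):p\in\partial W_j,\ t\ge L_j\}>0.$$
Since $\eta_j$ is chosen after $(W_j,u_j)$, we can arrange that
$$(D+3L_0)\sum_{i\ge j}\eta_i<d_j\quad\text{for all }j.\tag{9}$$
We can also arrange that the preimages under $\gamma_j$ of the windows of $\mathcal T_j$ have diameters tending to $0$. By (8) and (9), $\gamma_j$ and $\omega_j$ converge uniformly to continuous maps $\gamma$ and $\omega$.

The map $\gamma$ is injective. Indeed, if $\gamma_j(s)$ lies in the window of $T\in\mathcal T_j$, then $\gamma(s)\in T$. If it lies in no window, then $\gamma(s)=\gamma_j(s)$, and this point lies in no cell of $\mathcal T_j$. For large $j$, two given distinct parameters do not belong to the same window. Since the cells are disjoint and $\gamma_j$ is injective, their images under $\gamma$ differ.

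Let $W$ be the Jordan domain bounded by $\gamma$. Its boundary lies in every $W_j$, so $W\subset W_j$. Given $0<t\le D$, choose $j$ with $4L_j\le t$. By (8) and (9), the point $\gamma+t\omega$ is at distance less than $d_j$ from
$$\gamma_j+\Big(t-\sum_{i\ge j}\lambda_i\Big)\omega_j,$$
where the coefficient of $\omega_j$ is at least $L_j$. Hence $\gamma+t\omega\notin W_j$. For $t>D$, this point is outside $W_0$. So $\omega\circ\gamma^{-1}$ is a ray field of $W$.

Every point of $\bigcup\mathcal T_j$ is within $L_j$ of $\partial W_j$. Therefore $\bigcap_j\bigcup\mathcal T_j\subset\partial W$, and
$$\mu(\partial W)\ge\mu(T_0)\prod_j(1-2\delta_j^2)\ge(1-\varepsilon)\mu(W).\qquad\square$$

Theorem 3.2 (ii) of [2] describes well-posedness at $v$ by an inequality $G(x,v)\ge c(|x-v|)$ with a forcing function $c$. By Lemma 2.1 (iii), $c$ can be taken linear in the interior of a realizable set. The next theorem shows that this interior can be an arbitrarily small part of the set, and that any prescribed $c$ can fail almost everywhere on the rest.

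**Theorem 5.2** *Let $n\ge2$, $0<\varepsilon<1$, and let $c:(0,\infty)\to(0,\infty)$ be any function. There is a set $W\subset R^n$, homeomorphic to a closed ball, with $\mu(\partial W)\ge(1-\varepsilon)\mu(W)>0$, and a full realization of $W$ such that*
$$\liminf_{x\to v}\frac{G(x,v)}{c(|x-v|)}=0\quad\text{for almost every }v\in\partial W.$$

**Proof.** Let $W$ be the product of the domain of Theorem 5.1 with $[0,1]^{n-2}$. The cube is admissible, with the metric projection as $\pi$ and $h_v=|\cdot-v|$. Taking the product of the maps $\pi$ and adding the functions $h_v$, we see from Theorem 3.2 that $W$ is admissible. We use the construction of Proposition 3.1, in which the weights $\varepsilon_k$ may be as small as we wish.

Let $f^k$ be the vector function with the finitely many components $\rho$ and $f_{li}$, $l\le k$, ordered componentwise. Let $S_k$ be its set of well-posed minimizers. Since $f^k\circ\pi\le f^k$, we have $S_k\subset W$. Hence $S_k\cap\partial W\subset S_k\setminus\operatorname{int}S_k$, and this set is null by Proposition 5.1.

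By convexity and (2), the closed sets
$$N_k(t)=\{v\in\partial W:f^k(x)\le f^k(v)\text{ for some }x\text{ with }|x-v|=t\}$$
increase to $\partial W\setminus S_k$ as $t\downarrow0$. Choose $0<t_k\le1/k$ with $\mu(\partial W\setminus N_k(t_k))\le2^{-k}$. These numbers do not depend on the weights, so we may require that
$$\sum_{l>k}\varepsilon_l\le c(t_k)/k\quad\text{for all }k.$$

By the Borel–Cantelli lemma, almost every $v\in\partial W$ belongs to $N_k(t_k)$ for all large $k$. Let $x_k$ be a corresponding point. Since each $H_l(\cdot,s)$ is $1$-Lipschitz, (5) and (6) give
$$0<G(x_k,v)\le t_k\sum_{l>k}\varepsilon_l\le c(|x_k-v|)/k.\qquad\square$$

**Remark 5.1** Taking $c(t)=\exp(-1/t)$, we obtain a convex problem that is well-posed in all three senses but has no forcing function of power type on a fraction at least $1-\varepsilon$ of its minimizers. By Proposition 5.1, its solution set cannot be realized by finitely many convex objectives, nor by any convex problem whose sets $I(x)+C$ are polyhedra.
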